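# The Memory Cost of Partially Observed Actions in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear bandit with partially observed actions of Dasarathy, Gattani and Jain, actions lie in an unknown $m$-dimensional subspace of $\mathbb R^d$ and each coordinate is revealed with probability $p$. Their algorithm attains $\sqrt T$ regret by storing a covariance estimate and a basis of the subspace, although decisions depend on only one linear functional. We determine how far this representation can be compressed. For incoherent, well-conditioned instances over a broad parameter range, the memory needed is

$$\Theta\big(m^2p^{-1}\log^2T\big)\ \text{bits},$$

with upper and lower bounds that match up to a constant factor. The lower bound applies even to regret $T^{0.99}$, with noiseless rewards, and when the memory is written by someone who knows the instance. With fully observed actions, $O(m\log^2T)$ bits suffice for that regret. We also describe what smaller memories achieve. With two arms and $s\le m^2/p$ bits, the optimal regret per round is $\widetilde\Theta\big((m+p\min\{s,d\})^{-1/2}\big)$, so no policy substantially improves on filling the missing entries with zeros.

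## 1 Introduction

A linear bandit learner repeatedly picks one of $K$ feature vectors and receives a noisy linear reward [1]. If the vectors are fully observed and span an $m$-dimensional subspace, an optimal policy has a short description: $m$ suitable coordinates and $m$ weights.

Dasarathy, Gattani and Jain [8] study the case in which each coordinate is seen only with probability $p$. Their algorithm, TOFU-POV, maintains a $d\times d$ covariance estimate, freezes a $d\times m$ basis in each epoch, and imputes every action before scoring it. Its regret is

$$\widetilde O\Big(\frac{\kappa^2m}{p^4K}+m\sqrt T+\frac{\kappa m\sqrt T}{p^2\sqrt K}\Big),\tag{1}$$

where $\kappa$ measures conditioning. Thus the regret is governed by $m$, while the stored representation still grows with $d$. Their baselines fill the missing entries with zeros, and a linear score on zero-filled features needs only a weight vector. We ask whether a policy of comparable size can retain guarantee (1).

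Counting subspaces does not answer this question. A policy never has to output the subspace or an imputed action. Moreover, the observed entries are exact real numbers that carry information about the subspace, so a single nonlinear rule might serve many subspaces at once.

Our **main contributions** are as follows.

- **Lower bound.** Every $s$-bit policy has regret $\Omega\big(Td^{-3}e^{-C\sqrt{ps}/m}\big)$ on some instance satisfying the assumptions of [8]. For $T$ a large power of $d$, any polynomial improvement over linear regret therefore needs $\Omega(m^2p^{-1}\log^2T)$ bits.
- **Algorithm.** A sketched version of TOFU-POV matches this memory bound up to a constant. Its analysis also improves $p^{-4}$ and $p^{-2}$ in (1) to $p^{-3}$ and $p^{-3/2}$.
- **Small memories.** For $K=2$ we determine the optimal regret, up to logarithms, for every $s\le m^2/p$. When $d<m^2/p$, increasing the memory from $d$ to $m^2/p$ bits gains at most logarithmic factors.
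- **Separation from full observation.** Masking multiplies the memory needed for regret $T^{0.99}$ by $\Omega(m/p)$.

## 2 Related Work

**Prediction with Missing Features.** The closest work is [8], whose model and epoch structure we use. Its lower bound concerns the time needed to learn a rank-three instance with unrestricted memory. Ayme et al. [3] relate zero-filling to ridge regularization, bound its bias for low-rank covariates, and analyze gradient descent on zero-filled data. Our Theorem 2 adapts their approach to a subset of coordinates. Their lower bound on the bias concerns linear predictors, whereas our Theorem 4 covers all policies of a given size.

**Learning with Bounded Memory.** Quadratic memory is known to be necessary for solving a streamed linear system [7] and for sample-optimal regression [13, 17]. In those problems the solution has a short description and the difficulty lies in finding it. Our bounds say that no good policy has a short description, so more samples or passes cannot help. Sketching for fully observed linear bandits appears in [11].

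**Techniques.** Our algorithm uses the randomized range finder [9]; see [12] for related work on streaming PCA. Lemma 2 is a relative-entropy form of the area theorem for erasure channels [2]. Lemma 4 uses the Fourier approach to projection theorems [10, 14]. Hiding the reward in a sum over many groups resembles XOR random access codes [4]. Isolating a few well-known rows resembles presampling in cryptography [6, 20].

## 3 Problem Setup

**Action model.** We use the model of [8] with unit norm bounds. In round $t\in[T]$, a slate of $K\ge2$ actions $X_{t,1},\dots,X_{t,K}$ is drawn i.i.d., independently of the past. Actions have norm at most one and lie in the column span of an unknown orthonormal $U\in\mathbb R^{d\times m}$. The matrix $\Sigma=\mathbb EXX^\top$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$.

The learner sees each coordinate of each action independently with probability $p$, and knows which coordinates it has seen. It picks an arm $i_t$ and receives $r_t=\langle X_{t,i_t},\theta^\star\rangle+\eta_t$. Here $\theta^\star\in\operatorname{span}(U)$, $\|\theta^\star\|\le1$, and $\eta_t$ is conditionally $R$-sub-Gaussian. The regret is

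$$R_T=\sum_{t\le T}\Big(\max_i\langle X_{t,i},\theta^\star\rangle-\langle X_{t,i_t},\theta^\star\rangle\Big).$$

**Incoherence and conditioning.** Let $\mathfrak C(\mu,\kappa)$ be the class of instances with

$$\max_j\|U_{j,:}\|^2\le\frac{\mu^2m}{d},\qquad \frac{\sqrt{\lambda_1}}{\lambda_m\sqrt m}\le\kappa .$$

Since $\lambda_m\le\min\{\lambda_1,1/m\}$, these instances satisfy $1/(\kappa^2m)\le\lambda_1\le\kappa^2/m$. For failure probability $\delta\le1/2$, the guarantee of [8] assumes

$$p\ge C_\mu\frac{\mu^2m}{d}\log\frac{mTK}{\delta}\tag{2}$$

with a large universal constant $C_\mu$. In particular, $1/p\le d/m$.

**Memory model.**

**Definition 1 ($s$-bit policy).** An $s$-bit policy has a state $M_t\in\{0,1\}^s$. It chooses $i_t$ from $M_t$ and the current masked slate. It computes $M_{t+1}$ from these and $r_t$. Both maps are arbitrary measurable functions, and may depend on $t$ and on a random seed independent of the instance.

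The seed, the clock and all computation within a round are free. Below, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\iota=\log(dTK(2+R)/\delta)$.

## 4 Our Algorithm: Sketched TOFU-POV

We modify TOFU-POV by keeping a random subset of coordinates, replacing the covariance estimate with a thin sketch, and rounding every stored number. Set

$$q=\frac{C_\mu\mu^2m}{pd}\log\frac{mTK}\delta,\qquad m'=\lceil C(m+\iota)\rceil,\qquad t_b=\Big\lceil \frac{C\kappa^2m\iota}{p^3K}\Big\rceil,\qquad \tau_e=2^e(t_b+1).$$

Condition (2) gives $q\le1$. Rounding is entrywise, toward zero, to multiples of $\varrho=1/(dTK)$.

> **Algorithm 1.**
>
> 1. Put each coordinate in $J$ independently with probability $q$. Draw a $|J|\times m'$ matrix $Q$ with independent uniform entries in $\{\pm1/\sqrt{m'}\}$. Let $\dot x_{t,i}$ be the zero-filled action, restricted to $J$ and divided by $\sqrt{2q}$.
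> 2. Start from $A=0$. After each round, replace $A$ by the rounding of $A+\sum_iY(\dot x_{t,i})Q$, where $Y(x)=p^{-2}xx^\top+(p^{-1}-p^{-2})\operatorname{diag}(xx^\top)$.
> 3. Play arbitrarily for $t\le t_b$. At each time $\tau_e$, start a new epoch and save a copy of $A$, replacing the previous copy. Let $\hat U_e$ be its top $m$ left singular vectors, recomputed by a fixed rule when needed.
> 4. Within the epoch, fit the observed entries of $\dot x_{t,i}$ by least squares on the corresponding rows of $\hat U_e$. Round the coefficients to obtain $z_{t,i}\in\mathbb R^m$.
> 5. Run OFUL [1] on these features and the rounded rewards of the current epoch. Use the design matrix $V_t=4I+\sum zz^\top$ and the confidence radius
> $$4+R\sqrt{\log\det(V_t/4)+2\log(4T/\delta)}+\Delta_e\sqrt{t-\tau_e},\qquad \Delta_e=\frac{C\kappa}{p^{3/2}}\sqrt{\frac{m\iota}{\tau_eK}}+\frac3T .$$

If $|J|>2qd$, or a stored number needs more than $C\iota$ bits, the algorithm plays arm 1 from then on.

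## 5 Regret Analysis

**Theorem 1 (Sketched TOFU-POV).** *Assume (2). Algorithm 1 uses $O\big(\mu^2m(m+\iota)\iota^2/p\big)$ bits. On every instance in $\mathfrak C(\mu,\kappa)$, with probability at least $1-\delta$,*

$$R_T=\widetilde O\Big(\frac{\kappa^2m}{p^3K}+(R+1)m\sqrt T+\frac{\kappa m\sqrt T}{p^{3/2}\sqrt K}\Big).$$

**Proof sketch.** The observed coordinates in $J$ still determine every action. The Frobenius error of the covariance estimate is at most about $\sqrt m$ times its operator-norm bound, so a sketch of width $m'$ loses only a constant. The rest is OFUL with bounded misspecification. See Appendix A.

With less memory, one can learn a linear score on $n$ zero-filled coordinates.

**Theorem 2 (Zero-filling).** *For each $n\in[d]$, a policy with $O(n\log(2dT/p))$ bits satisfies, throughout $\mathfrak C(\mu,\kappa)$,*

$$\mathbb ER_T\le2\mu\kappa T\sqrt{\frac K{pn}}+C\sqrt K\Big(\frac dp+R\Big)T^{4/5}.$$

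*If $p=1$ and $n\ge C\mu^2m\log(2mT)$, the first term can be deleted.*

The proof is in Appendix B. Note also that every policy has $\mathbb ER_T\le2T\sqrt{K\lambda_1}\le2\kappa T\sqrt{K/m}$.

## 6 A Lower Bound: Precision and Redundancy

There are universal constants $\mu_0,\kappa_0,C_0$ for which the following results hold. Assume

$$m\ge C_0,\qquad C_0m\log m\le d\le e^{m/C_0},\qquad p\le\frac13,\qquad 2\le K\le\frac m{C_0p}.\tag{3}$$

**Theorem 3 (Lower bound).** *Under (3), for all $s,T$ and every $s$-bit policy, some instance in $\mathfrak C(\mu_0,\kappa_0)$ with noiseless rewards has*

$$\mathbb ER_T\ge\frac{cT}{d^3}\exp\Big(-\frac{C\sqrt{ps}}m\Big).$$

**Corollary 1 (Optimal memory).** *Fix $a\in(1/2,1)$, $\mu\ge\mu_0$, $\kappa\ge\kappa_0$ and $R\ge0$. Assume (3), condition (2) with $\delta=1/T$, and $d^{C'}\le T\le e^m$. The least $s$ for which some $s$-bit policy has $\mathbb ER_T\le T^a$ throughout $\mathfrak C(\mu,\kappa)$ is*

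$$\Theta\Big(\frac{m^2}{p}\log^2T\Big).$$

*The constant $C'$ and the implied constants depend only on $a,\mu,\kappa,R$.*

**Proof.** We have $m,1/p,K\le d$, so $\iota=O(\log T)=O(m)$. For large $C'$, Theorem 1 gives expected regret at most $T^a$ with the stated memory. Conversely, Theorem 3 forces $e^{C\sqrt{ps}/m}\ge cT^{1-a}d^{-3}\ge T^{(1-a)/2}$. ∎

**Interpretation.** The optimal memory is the cost of storing about $mp^{-1}\log T$ rows of a basis, with $m$ entries per row and $\log T$ bits per entry. One logarithm protects against unlucky masks and the other pays for precision. At the smallest $p$ allowed by (2), the bound is $\Theta(dm\log T)$, the size of the entire frozen basis in [8]. At $p=1$, Theorem 2 attains regret $T^{0.99}$ with $O(m\log^2T)$ bits.

For small memories we obtain the sharp polynomial factor.

**Theorem 4 (Small memories).** *Assume (3), $K=2$ and $s\le m^2/p$. For every $T$ and every $s$-bit policy, some instance in $\mathfrak C(\mu_0,\kappa_0)$ with noiseless rewards has*

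$$\mathbb ER_T\ge\frac{cT}{\sqrt{m+p\min\{s,d\}}}.$$

Under (2), with $T$ a large power of $d$, this is tight up to logarithms. It is matched by any policy when $s\le m/p$, and by zero-filling when $m/p\le s\le m^2/p$.

**Proof sketch.** We split the coordinates into $\Theta(m)$ groups. Each group carries one summand of the reward, obscured by interference from $\Theta(m)$ other latent directions. A decision rule that works on a $2^{-s}$ fraction of the instances can contain only $O(s)$ nats of information about the rows of the loading matrix.

Masking leaves $O(ps)$ of that information, even when each row is judged given the other rows in a slightly larger mask. Errors from different groups cannot cancel, and a typical group has $O(ps/m)$ nats. Removing the interference in one row to precision $e^{-O(L)}$ takes about $mL$ nats. A typical group therefore has $O(ps/(m^2L))$ such rows, and misses all of them with probability $e^{-O(ps/(m^2L))}$. Balancing the two errors gives $L\asymp\sqrt{ps}/m$.

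The full proofs are in Appendix C. They remain valid when $M_t$ is an arbitrary function of the instance and the past.

## 7 Discussion

The representation in [8] can be compressed to $\Theta(m^2p^{-1}\log^2T)$ bits and no further. Relaxing the target from $\sqrt T$ to $T^{0.99}$ saves only a constant factor.

We have not determined the dependence on $\mu$, or the transition from quadratic to linear memory as $p\to1$. Some restriction on $K$ is natural, since a well-conditioned slate with $K\gg m/p$ can itself support matrix completion [5]. Our optimality claims concern memory and the regret of small policies. We do not claim that the powers of $p$ in the regret bound of Theorem 1 are optimal.

---

## Appendix A. Sketched TOFU-POV: Proof of Theorem 1

**Restricting the coordinates.** Suppose $S$ contains each coordinate independently with probability $q'$. By matrix Chernoff [19], the spectrum of $U_S^\top U_S$ lies in $[q'/2,2q']$ except with probability $2m\exp(-q'd/(8\mu^2m))$.

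Apply this to $J$, and to the observed part of $J$ for each of the $TK$ arms, where $q'=pq$. With probability at least $1-\delta/4$, all these bounds hold and $|J|\le2qd$.

The restricted actions $x=X_J/\sqrt{2q}$ then have norm at most one. Their second moment $\Sigma_J$ has rank $m$, with nonzero eigenvalues in $[\lambda_m/4,\lambda_1]$. Their mean reward is $\langle x,\vartheta\rangle$ for some $\|\vartheta\|\le2$. Every arm's observed set $\Omega\subset J$ satisfies

$$\|v_\Omega\|\ge\tfrac12\sqrt p\,\|v\|\qquad\text{for all }v\in\operatorname{range}\Sigma_J.\tag{4}$$

**Sketch error.** Fix $J$ with the stated spectrum. Let $D_t$ be the average of $Y(\dot x)$ over the first $tK$ arms, minus $\Sigma_J$. Put $E_t=\sqrt{\lambda_1\iota/(p^2tK)}$. For $t\ge t_b$ we have $\iota/(p^2tK)\le E_t$, because $\kappa^2m\ge1/\lambda_1$. The following hold together, for all $t_b\le t\le T$, with probability at least $1-\delta/4$.

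1. By [8, Appendix C], $Y(\dot x)$ is unbiased and $\|D_t\|\le C(E_t+\iota/(p^2tK))$. Hence $\|D_t\|\le CE_t$.
2. Direct calculation gives $\|Y\|_F\le p^{-2}$ and $\mathbb E\|Y\|_F^2\le p^{-2}\mathbb E\|x\|^4\le m\lambda_1/p^2$. Bernstein's inequality in Hilbert space [15] gives $\|D_t\|_F\le C\sqrt mE_t$.
3. Since $Q$ is independent of $D_t$, [16, Theorem 3.2] gives $\|D_tQ\|\le C(\|D_t\|+\|D_t\|_F/\sqrt{m'})$, except with probability $2e^{-m'}$ for each $t$.
4. For an orthonormal basis $W$ of $\operatorname{range}\Sigma_J$, we have $\sigma_m(W^\top Q)\ge1/2$ [21, Theorem 4.6.1]. Hence $\sigma_m(\Sigma_JQ)\ge\lambda_m/8$.

Rounding changes $A/(tK)$ by at most $\varrho\sqrt{dm'}\le CE_t$ in operator norm. Thus $A/(tK)=\Sigma_JQ+Z$ with $\|Z\|\le CE_t$.

Let $P$ project onto $\operatorname{range}\Sigma_J$, and let $\hat P$ project onto the top $m$ left singular vectors of $A$. Then

$$\|(I-\hat P)\Sigma_JQ\|\le\sigma_{m+1}\big(A/(tK)\big)+\|Z\|\le2\|Z\|.$$

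Dividing by $\sigma_m(\Sigma_JQ)$ and using the choice of $t_b$,

$$\|\hat P-P\|\le\varepsilon_t:=\frac{C\kappa}p\sqrt{\frac{m\iota}{tK}}\le\frac{\sqrt p}8 .$$

**Feature error.** Fix an epoch and let $\varepsilon=\varepsilon_{\tau_e-1}$. For a unit vector $v$ in the span of $\hat U_e$, inequality (4) applied to $Pv$ gives

$$\|v_\Omega\|\ge\tfrac12\sqrt p(1-\varepsilon)-\varepsilon\ge\tfrac14\sqrt p .$$

Since $\|x-\hat Px\|\le\varepsilon$, the least-squares coefficient is within $4\varepsilon/\sqrt p$ of $\hat U_e^\top x$. Therefore $\|z\|\le2$ and

$$|\langle z,\hat U_e^\top\vartheta\rangle-\langle x,\vartheta\rangle|\le10\varepsilon/\sqrt p+2/T.$$

Rounding a reward adds at most $1/T$, so the total misspecification is at most $\Delta_e$.

**Regret.** We use the epoch analysis of [8, Theorem 1 and Appendix F]. It requires predictable features and a parameter, all of norm at most 2, and misspecification bounded by $\Delta_e$. With the radius in Algorithm 1, it bounds the regret of an epoch of length $n_e$ by

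$$C(R+1)m\iota\sqrt{n_e}+C\Delta_en_e\sqrt{m\iota},$$

except with probability $\delta/(4T)$. We have $n_e\le\tau_e$ and $\sum_e\sqrt{\tau_e}\le4\sqrt T$. Summing and adding $2t_b$ proves the regret bound.

**Memory.** With probability at least $1-\delta/4$, all rewards have magnitude at most $1+CR\sqrt\iota$. Each entry of the sketches and the OFUL statistics is then a multiple of $\varrho^2$ of magnitude $e^{O(\iota)}$, so it takes $O(\iota)$ bits. Including $J$ and the signs of $Q$, the state has $O(|J|m'+m^2)$ words. Finally, $|J|=O(\mu^2m\iota/p)$. ∎

## Appendix B. Zero-Filling: Proof of Theorem 2

Draw a uniform $n$-subset $J$. Let $\dot X_J$ be the zero-filled action restricted to $J$, and define

$$\mathcal L(v)=\mathbb E\big[(\langle v,\dot X_J\rangle-\langle\theta^\star,X\rangle)^2\mid J\big].$$

**A comparator.** Let $v^\circ=\frac d{pn}\theta^\star_J$. Let $\chi_j$ indicate that coordinate $j$ is in $J$ and observed. These variables have mean $\pi=pn/d$ and a common pairwise covariance in $[-\pi^2,0]$. Hence $\operatorname{Var}(\sum_ja_j\chi_j)\le\pi\sum_ja_j^2$ for all real $a_j$, and

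$$\mathbb E\mathcal L(v^\circ)\le\frac1\pi\sum_j(\theta_j^\star)^2\Sigma_{jj}\le\frac{\mu^2m\lambda_1}{pn}\le\frac{\mu^2\kappa^2}{pn}.$$

Now suppose $p=1$ and $n\ge C\mu^2m\log(2mT)$. Matrix Chernoff without replacement [18] gives $U_J^\top U_J\succeq\frac n{2d}I$ with probability at least $1-T^{-2}$. On that event a vector of norm at most $\sqrt{2d/n}$ has zero loss. Take it as $v^\circ$, and take $v^\circ=0$ otherwise. Then $\mathbb E\mathcal L(v^\circ)\le T^{-2}$.

**Learning.** Set $W=2d/p$, $\Gamma=2(W+1+R)$ and $T_0=\lceil T^{4/5}\rceil$. Play arm 1 and run stochastic gradient descent on the squared loss. Start from zero, use step size $\varsigma=W/(\Gamma\sqrt{T_0})$, and project onto the ball of radius $W$. Round each iterate toward zero to multiples of $1/(dT)$.

The gradients have second moment at most $\Gamma^2$. Each rounding increases the squared distance to $v^\circ$ by at most $4W/T$. Stop at an iterate $\hat v$ whose index is uniform in $[T_0]$. Telescoping the squared distances gives

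$$\mathbb E[\mathcal L(\hat v)-\mathcal L(v^\circ)]\le\frac{W^2}{2\varsigma T_0}+\frac{\varsigma\Gamma^2}2+\frac{2W}{\varsigma T}\le\frac{\Gamma^2}{\sqrt{T_0}}.$$

Afterwards, play greedily with $\hat v$. A greedy round costs at most twice the largest prediction error in the slate, hence at most $2\sqrt{K\,\mathbb E\mathcal L(\hat v)}$ in expectation. Exploration costs at most $2T_0$. The state consists of $J$, the stopping index and $n$ weights. ∎

## Appendix C. Proof of the Lower Bounds

We construct the instances, reduce regret to an estimation problem in each group, and bound the estimation error in two ways. Throughout, $C_0$ in (3) is sufficiently large, and divergences are in nats.

### C.1 Hard instances

Set

$$k=\lfloor m/6\rfloor,\qquad h=m-3k-1,\qquad \ell=\lfloor d/(k+1)\rfloor,\qquad N=k\ell .$$

Partition $[N]$ into groups $I_1,\dots,I_k$ of size $\ell$. An instance is indexed by rows $G=(G_j)_{j\in[N]}$, where $G_j=(w_j,g_j)$. Under the prior $\gamma=\bigotimes_j\gamma_j$, all these vectors are independent, $w_j\sim\mathcal N(0,I_h)$, and $g_j$ is uniform on the sphere of radius $\sqrt3$ in $\mathbb R^3$.

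Write a latent vector as $a=(u,a_1,\dots,a_k,a_0)\in\mathbb R^h\times(\mathbb R^3)^k\times\mathbb R$. Define $\Phi\in\mathbb R^{d\times m}$ by

$$(\Phi a)_j=\frac{\langle w_j,u\rangle}{\sqrt N}+\frac{\langle g_j,a_i\rangle}{\sqrt\ell}\qquad(j\in I_i).$$

The next $\ell$ coordinates of $\Phi a$ equal $a_0/\sqrt\ell$, and the rest are zero. Let

$$\mathcal G=\Big\{G:\ \max_j\|w_j\|\le2\sqrt h,\quad \tfrac12I\preceq\Phi^\top\Phi\preceq2I\Big\}.$$

The first requirement fails with probability at most $de^{-h/2}$. Conditioned on it, the rows of $\Phi$ are independent with squared norm at most $Cm/d$, and $\mathbb E\Phi^\top\Phi$ has spectrum in $[0.9,1]$. By matrix Chernoff, the second requirement then fails with probability at most $2me^{-cd/m}$. Hence $\gamma(\mathcal G)\ge1/2$.

For $G\in\mathcal G$, set

$$X=\tfrac12\Phi a,\qquad \theta^\star=\tfrac12\Phi(\Phi^\top\Phi)^{-1}v^\star,\qquad v^\star=\big(0,\,e_1/\sqrt k,\dots,e_1/\sqrt k,\,1\big).$$

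The mean reward is $\langle a,v^\star\rangle/4$. Given $\epsilon\in(0,1/4]$, draw $a$ as one of three types.

- **Test arm**, with probability $1/(4K)$. Here $a=(u,\epsilon b_1/\sqrt k,\dots,\epsilon b_k/\sqrt k,0)$, with $u,b_1,\dots,b_k$ independent and uniform on their unit spheres.
- **Reference arm**, with probability $1/(4K)$. Here $a=(0,\dots,0,\epsilon\tau/\sqrt k)$, with $\tau$ uniform on $[0,1]$.
- **Filler arm**, otherwise. Here $a$ is uniform on the half of the unit sphere where $\langle a,v^\star\rangle\le0$.

Since $\|a\|,\|v^\star\|\le\sqrt2$, we have $\|X\|,\|\theta^\star\|\le1$. Fillers have second moment $I/m$, so $\frac3{4m}I\preceq\mathbb Eaa^\top\preceq\frac CmI$. The rows of $\Phi(\Phi^\top\Phi)^{-1/2}$ have squared norm at most $Cm/d$. Thus every $G\in\mathcal G$ gives an instance in $\mathfrak C(\mu_0,\kappa_0)$, for universal $\mu_0,\kappa_0$.

Up to the factor $1/(2\sqrt N)$, the entries of a test arm are

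$$y_j=\langle w_j,u\rangle+\epsilon\langle g_j,b_i\rangle\qquad(j\in I_i).$$

Let $\beta_i=\langle b_i,e_1\rangle$, which is uniform on $[-1,1]$, and let $\beta=k^{-1/2}\sum_i\beta_i$. Test and reference arms have mean rewards $\epsilon\beta/(4\sqrt k)$ and $\epsilon\tau/(4\sqrt k)$.

### C.2 From policies to decision rules

A *rule* $\pi$ is a measurable map from masked slates to arms. Let $\operatorname{reg}(\pi,G)$ be its expected regret in one round.

**Proposition 1.** *Assume (3). Let $\pi$ be a rule, let $E\subset\mathcal G$ have $\gamma(E)\ge e^{-\sigma}$, and let $\nu=\gamma(\cdot\mid E)$.*

*(a) If $\epsilon=1/4$, then $\mathbb E_\nu\operatorname{reg}(\pi,G)\ge cd^{-3}\exp(-C\sqrt{p\sigma}/m)$.*

*(b) If $K=2$, then*

$$\mathbb E_\nu\operatorname{reg}(\pi,G)\ge\frac{c\epsilon}{\sqrt m}\exp\Big(-\frac{Cp\sigma}{m^2}-\frac{C\epsilon^2p\min\{\sigma,d\}}m\Big).$$

**Proof of Theorems 3 and 4.** Take $\sigma=s+2$ and let $\rho$ be the relevant bound in Proposition 1. For each rule, the set $\{G\in\mathcal G:\operatorname{reg}(\pi,G)<\rho\}$ has measure less than $e^{-\sigma}$. Otherwise, taking it as $E$ would contradict the proposition.

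Fix a round and the seed. The possible states define at most $2^s$ rules, whose exceptional sets have total measure at most $1/4$. So for $G\sim\gamma(\cdot\mid\mathcal G)$, with probability at least $1/2$, all these rules have regret at least $\rho$. Given $G$, the current slate is independent of the state and seed. Summing over rounds, the Bayes regret is at least $\rho T/2$.

Part (a) now gives Theorem 3. For Theorem 4, use part (b) with

$$\epsilon^2=\frac m{16(m+p\min\{s,d\})}.$$

Both terms in the exponent are then bounded by constants. ∎

It remains to prove Proposition 1.

### C.3 From regret to estimation

Let $\mathcal D$ be the event that the slate consists of one test arm, one reference arm and $K-2$ fillers, and that no coordinate is observed in more than $h/2$ fillers. The first condition has probability

$$\frac{K(K-1)}{16K^2}\Big(1-\frac1{2K}\Big)^{K-2}\ge\frac1{64}.$$

Given the first, the second fails with probability at most $d(2eKp/h)^{h/2}\le1/2$. Hence $\mathbb P(\mathcal D)\ge1/128$.

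From now on, condition on $\mathcal D$, the positions of the three types, and the fillers' latent vectors and masks. All of these are independent of $G$.

Let $n=\lceil h/2\rceil$. For each $j\in[N]$, choose a rank-$n$ orthogonal projector $P_j$ on $\mathbb R^h$ that annihilates the $u$-parts of all fillers observed at $j$. The masked fillers are functions of

$$\mathcal R=(g_j,\ w_j-P_jw_j)_{j\in[N]}.$$

Let $\Omega\subset[N]$ be the observed set of the test arm. Let $H=H(\mathcal R,\Omega,y_\Omega)$ be the probability that $\pi$ selects it, averaging over $\tau$ and the remaining masks. If $K=2$, there are no fillers and $H$ does not depend on $\mathcal R$. Write $\psi(x)=\min\{1,\max\{0,x\}\}$.

**Lemma 1.** *The conditional expected regret is at least $\frac\epsilon{8\sqrt k}\,\mathbb E(H-\psi(\beta))^2$.*

**Proof.** Fix $G,u,b,\Omega$ and write $\psi=\psi(\beta)$. Let $A(\tau)$ be the probability of selecting the test arm, so $H=\int_0^1A$. Fillers are never better than the reference arm. The regret is therefore at least $\epsilon/(4\sqrt k)$ times

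$$\int_0^\psi(\psi-\tau)(1-A(\tau))\,d\tau+\int_\psi^1(\tau-\psi)A(\tau)\,d\tau .$$

If $H\ge\psi$, then $\int_\psi^1A\ge H-\psi$. Since $0\le A\le1$, the second integral is at least $(H-\psi)^2/2$. If $H<\psi$, the same argument applies to the first integral. ∎

### C.4 Two consequences of random masking

Generate $\Omega$ in two stages. Put each $j\in[N]$ in $\Lambda$ with probability $2p$, then keep each element of $\Lambda$ with probability $1/2$. Write $\Omega_i=\Omega\cap I_i$.

The first lemma bounds the information about each row in $\Lambda$, even when all other rows in $\Lambda$ are disclosed.

**Lemma 2 (Information after masking).** *Let $\nu'$ have finite divergence $\sigma'$ from a product law $\bigotimes_{j\in[N]}\gamma'_j$. For $j\notin S$, let $\delta_j(S)$ be the expected divergence from $\gamma'_j$ of the conditional law of component $j$ given the components in $S$. Then*

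$$\mathbb E\sum_{j\in\Lambda}\delta_j(\Lambda\setminus j)\le6p\sigma'.$$

**Proof.** Let $F(S)$ be the divergence of the marginal on $S$. By the chain rule, $\delta_j(S)=F(S\cup j)-F(S)$. By convexity, this quantity is nondecreasing in $S$.

Let $\Lambda_q$ be a Bernoulli($q$) subset and $f(q)=\mathbb EF(\Lambda_q)$. Then $f'(q)=\sum_j\mathbb E\delta_j(\Lambda_q\setminus j)$ is nondecreasing, so

$$(1-q)f'(q)\le f(1)-f(q)\le\sigma'.$$

The quantity in the lemma equals $qf'(q)$ at $q=2p$. Finally, $2p/(1-2p)\le6p$. ∎

The second lemma shows that errors in different groups add. Define

$$\mathcal O_i=(u,\ \Lambda,\ \Omega_i,\ G_{\Lambda\setminus\Omega_i},\ y_{\Omega_i}),\qquad \mathcal V_i=\mathbb E\operatorname{Var}(\beta_i\mid\mathcal O_i).$$

**Lemma 3 (Decoupling).** *Let $G$ have any law, independent of $(u,b,\Lambda,\Omega)$. For every bounded function $H(\Omega,y_\Omega)$,*

$$\mathbb E(H-\psi(\beta))^2\ge\frac1{36k}\sum_{i=1}^k\mathcal V_i .$$

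**Proof.** Given $\mathcal F=(G,u,\Lambda)$, the pairs $(\Omega_i,b_i)$ are independent. Let $\bar Z=\mathbb E[H-\psi(\beta)\mid\mathcal F]$ and

$$Z_i=\mathbb E[H-\psi(\beta)\mid\mathcal F,\Omega_i,b_i]-\bar Z .$$

The $Z_i$ are projections of $H-\psi(\beta)$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\mathbb E(H-\psi(\beta))^2\ge\sum_i\mathbb EZ_i^2.$$

We can write $Z_i=H_i(\Omega_i,y_{\Omega_i})-\psi_1(\beta_i)-\bar Z$, where $\psi_1(x)=\mathbb E[\psi(\beta)\mid\beta_i=x]$. The function $H_i$ depends only on $u$, $\Lambda$ and $G_{\Lambda\setminus I_i}$.

To eliminate $\bar Z$, use the complementary set $\Omega_i'=(\Lambda\cap I_i)\setminus\Omega_i$ and an independent copy $b_i'$ of $b_i$. Define $y'$, $\beta_i'$ and $Z_i'$ from them. Given $\mathcal F$, the pair $(\Omega_i',b_i')$ has the same law as $(\Omega_i,b_i)$, so $\mathbb E(Z_i')^2=\mathbb EZ_i^2$. Moreover,

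$$Z_i-Z_i'=\big[H_i(\Omega_i,y_{\Omega_i})-H_i(\Omega_i',y'_{\Omega_i'})+\psi_1(\beta_i')\big]-\psi_1(\beta_i).$$

The bracket is a function of $\mathcal O_i$ and the independent vector $b_i'$. Therefore

$$\mathbb E\operatorname{Var}(\psi_1(\beta_i)\mid\mathcal O_i)\le\mathbb E(Z_i-Z_i')^2\le4\,\mathbb EZ_i^2 .$$

Finally, $\psi_1'(x)=k^{-1/2}\,\mathbb P(0<\beta<1\mid\beta_i=x)$. As $k\to\infty$, this probability tends to $\mathbb P(0<\mathcal N(0,1/3)<1)>0.45$, uniformly for $|x|\le1$. So $\psi_1'\ge1/(3\sqrt k)$. Expressing variance through two conditionally independent copies gives

$$\operatorname{Var}(\psi_1(\beta_i)\mid\mathcal O_i)\ge\operatorname{Var}(\beta_i\mid\mathcal O_i)/(9k),$$

which completes the proof. ∎

### C.5 Proof of Proposition 1(a)

We first show that limited information about a row leaves its projection on a random direction smooth. For signed measures, $\|\cdot\|_1$ denotes the total variation norm.

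**Lemma 4 (Smooth projections).** *Let $n\ge3$ and $L\ge0$. Consider a measure on $\mathbb R^n$ of mass at most one, supported in the ball of radius $3\sqrt n$, with density at most $e^{nL}$ relative to $\mathcal N(0,I_n)$. For almost every unit vector $v$, its image under $x\mapsto\langle x,v\rangle$ has an absolutely continuous density $\varphi_v$. For uniform $v$,*

$$\mathbb E\|\varphi_v'\|_1\le2ne^{3L/2}.$$

**Proof.** The Lebesgue density $\varphi$ of the measure is at most $e^{nL}(2\pi)^{-n/2}$. Its Fourier transform satisfies $|\hat\varphi|\le1$ and, by Plancherel, $\int|\hat\varphi|^2\le e^{nL}(2\pi)^{n/2}$. The projection has Fourier transform $t\mapsto\hat\varphi(tv)$.

Put $t_0=e^L\sqrt n$. The unit sphere has area $|S^{n-1}|=2\pi^{n/2}/\Gamma(n/2)\ge2(2\pi/n)^{n/2}$. Splitting at $t_0$ and using polar coordinates,

$$\mathbb E\int_0^\infty t^2|\hat\varphi(tv)|^2dt\le\frac{t_0^3}3+\frac{t_0^{3-n}}{|S^{n-1}|}\int|\hat\varphi|^2\le\frac{t_0^3}3+\frac{t_0^3}2 .$$

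Thus $\varphi_v'\in L^2$ for almost every $v$, and $\mathbb E\|\varphi_v'\|_2^2\le\frac5{6\pi}t_0^3\le t_0^3/3$. The support of $\varphi_v$ has length at most $6\sqrt n$. Cauchy–Schwarz gives $\mathbb E\|\varphi_v'\|_1\le(2\sqrt n\,t_0^3)^{1/2}\le2ne^{3L/2}$. ∎

**Hidden rows.** Let $x_j=P_jw_j$, regarded as a vector in $\mathbb R^n$. Under $\gamma$, these are independent standard Gaussians, independent of $\mathcal R$. Let $\sigma_{\mathcal R}$ be the divergence of their conditional law under $\nu$, given $\mathcal R$, from that product law. The chain rule gives

$$\mathbb E_\nu\sigma_{\mathcal R}\le\mathrm{KL}(\nu\|\gamma)\le\sigma.$$

Fix $\mathcal R$ until the last step. Since $E\subset\mathcal G$, we have $\|x_j\|\le2\sqrt h\le3\sqrt n$.

**Heavy rows.** Set $L=1+\sqrt{p\sigma}/m$. For $j\in\Lambda$, let $f_j(x_\Lambda)$ be the conditional density of $x_j$ given $x_{\Lambda\setminus j}$, relative to $\mathcal N(0,I_n)$. Call $j$ *heavy* if $f_j(x_\Lambda)>e^{nL}$, and let $B$ be the set of heavy rows.

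The function $f\log f-f+1$ is nonnegative, and it is at least $(nL-1)f$ when $f>e^{nL}$. Integrating gives

$$\mathbb P(j\in B\mid\Lambda)\le\frac{\delta_j(\Lambda\setminus j)}{nL-1}.$$

By Lemma 2,

$$\mathbb E|B|\le\frac{12p\sigma_{\mathcal R}}{nL}.\tag{5}$$

Let $\mathcal A_i$ be the event $\Omega_i\cap B=\emptyset$. It depends only on $(\Lambda,\Omega_i,x_\Lambda)$, so it is independent of $(u,b)$. Its probability satisfies

$$\alpha_i=\mathbb E\,2^{-|B\cap I_i|}\ge2^{-\mathbb E|B\cap I_i|}.\tag{6}$$

**Stability on $\mathcal A_i$.** For a unit vector $b\in\mathbb R^3$, define $\mathbb M_b=\mathbb P(\mathcal O_i\in\cdot\,,\ \mathcal A_i\mid b_i=b)$. This measure has mass $\alpha_i$. We claim that

$$\|\mathbb M_b-\mathbb M_{b'}\|_1\le D\|b-b'\|,\qquad D=8de^{3L/2}.\tag{7}$$

Changing $b$ to $b'$ translates each $y_j$, $j\in\Omega_i$, by $t_j=\epsilon\langle g_j,b'-b\rangle$, where $|t_j|\le\|b-b'\|$. Translations preserve the norm $\|\cdot\|_1$. By the triangle inequality, it therefore suffices to bound the effect of translating one $y_j$ and sum over $j$.

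Append $x_{\Lambda\setminus j}$ to the observation, which can only increase the distance. Condition on $(\Lambda,\Omega_i,x_{\Lambda\setminus j})$. The other entries of $y_{\Omega_i}$ are now functions of $u$. Restricted to $\mathcal A_i$, the row $x_j$ has Gaussian density $f_j\mathbf 1_{\mathcal A_i}\le e^{nL}$, and this density does not depend on $u$.

Given $u$, the entry $y_j$ is a constant plus $\|P_ju\|\langle x_j,v\rangle$, where $v=P_ju/\|P_ju\|$. Translating it by $t_j$ changes its measure by at most $|t_j|\,\|\varphi_v'\|_1/\|P_ju\|$. The direction $v$ is uniform and independent of $\|P_ju\|$. The Beta distribution of $\|P_ju\|^2$ gives

$$\mathbb E\|P_ju\|^{-2}=\frac{h-2}{n-2}\le4.$$

By Lemma 4, the average change is at most $4ne^{3L/2}|t_j|$. There are at most $\ell$ indices $j$, and $\ell n\le2d$. This proves (7).

**A two-point bound.** Let $\mathcal T$ be a rotation of $\mathbb R^3$ about the third axis with $\|I-\mathcal T\|=\alpha_i/D$. By (7), the measures $\mathbb M_b$ and $\mathbb M_{\mathcal Tb}$ have a common part of mass at least $\alpha_i/2$. For every estimator $\hat\beta(\mathcal O_i)$,

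$$\int(\hat\beta-\langle b,e_1\rangle)^2d\mathbb M_b+\int(\hat\beta-\langle\mathcal Tb,e_1\rangle)^2d\mathbb M_{\mathcal Tb}\ge\frac{\alpha_i}4\langle b-\mathcal Tb,e_1\rangle^2 .$$

Average over uniform $b$. The vector $\mathcal Tb$ is also uniform, and $\mathbb E\langle b-\mathcal Tb,e_1\rangle^2=\alpha_i^2/(3D^2)$. Hence

$$\mathcal V_i\ge\frac{\alpha_i^3}{24D^2}.$$

**Conclusion.** Lemma 3, inequalities (5) and (6), and convexity give

$$\mathbb E\big[(H-\psi(\beta))^2\mid\mathcal R\big]\ge\frac c{D^2}\,8^{-\mathbb E|B|/k}\ge\frac c{d^2}\exp\Big(-3L-\frac{25p\sigma_{\mathcal R}}{nkL}\Big).$$

Average over $\mathcal R$ using Jensen's inequality. Since $nk\ge cm^2$, the result is at least $cd^{-2}\exp(-C\sqrt{p\sigma}/m)$. Lemma 1, together with $\mathbb P(\mathcal D)\ge1/128$ and $\sqrt k\le d$, proves part (a). ∎

### C.6 Proof of Proposition 1(b)

Here $K=2$, so we do not condition on $\mathcal R$, and the vectors $g_j$ are hidden as well. Let $\varpi$ be the law of $\xi_0+\epsilon v_0$, where $\xi_0\sim\mathcal N(0,1)$ and $v_0$ is independent and uniform on $[-\sqrt3,\sqrt3]$. Under $\gamma$, this is the law of $y_j$ for every fixed $u$ and $b_i$.

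**Lemma 5 (Information in one entry).** *Let $(w,g)$ have a bounded density relative to $\gamma_j$, with divergence $\delta$. Fix a unit vector $b$, and let $\mathbb Q_u$ be the law of $y=\langle w,u\rangle+\epsilon\langle g,b\rangle$. For uniform $u$,*

$$\mathbb E_u\mathrm{KL}(\mathbb Q_u\|\varpi)\le\frac{2\delta}h+96\epsilon^2\min\{1,\delta\}.$$

**Proof.** Fix $u$. Let $\delta_u$ be the expected divergence from $\mathcal N(0,1)$ of the conditional law of $\langle w,u\rangle$ given $g$. Put

$$f=\sqrt{d\mathbb Q_u/d\varpi},\qquad F(g)=\mathbb E_{\xi_0}f(\xi_0+\epsilon\langle g,b\rangle).$$

The variational formula for divergence, applied given $g$, yields

$$\tfrac12\mathrm{KL}(\mathbb Q_u\|\varpi)=\mathbb E\log f(y)\le\delta_u+\mathbb E\log F(g)\le\delta_u+\mathbb EF(g)-1.\tag{8}$$

Let $\varsigma^2=\operatorname{Var}_\varpi f$. Under the prior law of $g$, the mean of $F$ is $\int f\,d\varpi=\sqrt{1-\varsigma^2}$. For $|v|\le\sqrt3$, convexity of the $\chi^2$-divergence in its second argument gives

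$$\chi^2\big(\mathcal N(\epsilon v,1)\,\|\,\varpi\big)\le e^{12\epsilon^2}-1\le24\epsilon^2 .$$

By Cauchy–Schwarz, $F$ differs from its prior mean by at most $\sqrt{24}\,\epsilon\varsigma$ everywhere.

Let $\Delta\in[0,1]$ be the total variation distance between the law of $g$ and its prior. Then

$$\mathbb EF(g)-1\le-\frac{\varsigma^2}2+2\sqrt{24}\,\epsilon\varsigma\Delta\le48\epsilon^2\Delta^2 .$$

Pinsker's inequality gives $\Delta^2\le\min\{1,\delta\}$.

Finally, divergence from a product measure is superadditive. So $\sum_{l=1}^h\delta_{u_l}\le\delta$ for every orthonormal basis $u_1,\dots,u_h$, and hence $\mathbb E_u\delta_u\le\delta/h$. Substituting in (8) proves the lemma. ∎

The vector $b_i$ is independent of the components of $\mathcal O_i$ other than $y_{\Omega_i}$, taken jointly. Therefore $I(b_i;\mathcal O_i)$ is at most the expected divergence from $\varpi^{\otimes\Omega_i}$ of the law of $y_{\Omega_i}$, given $b_i$ and those components.

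Expand this divergence by the chain rule. In the term for $j$, condition further on $G_{\Lambda\setminus j}$. This determines the earlier entries of $y_{\Omega_i}$ and, by convexity, can only increase the expected divergence. The conditional law of $G_j$ is then $\nu(\cdot\mid G_{\Lambda\setminus j})$. It has a bounded density and does not depend on $u$ or $b_i$.

Apply Lemma 5, sum over groups, and use Lemma 2 for $\nu$:

$$\begin{aligned}\sum_iI(b_i;\mathcal O_i)&\le\mathbb E\sum_{j\in\Lambda}\Big(\frac{2\delta_j(\Lambda\setminus j)}h+96\epsilon^2\min\{1,\delta_j(\Lambda\setminus j)\}\Big)\\&\le\frac{12p\sigma}h+576\,\epsilon^2p\min\{\sigma,d\}.\end{aligned}$$

The variable $\beta_i$ has differential entropy $\log2$. Since the Gaussian maximizes entropy for a given variance,

$$\mathcal V_i\ge\frac2{\pi e}\exp\big(-2I(b_i;\mathcal O_i)\big).$$

Lemma 3 and convexity now give

$$\mathbb E(H-\psi(\beta))^2\ge c\exp\Big(-\frac{24p\sigma}{hk}-\frac{1152\,\epsilon^2p\min\{\sigma,d\}}k\Big).$$

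Since $h,k\asymp m$, Lemma 1 and $\mathbb P(\mathcal D)\ge1/128$ prove part (b). ∎
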